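\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{open}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Mye}{\operatorname{Mye}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Escaping Cannibalization with Lotteries:\\ Pricing versus Optimal Correlation-Robust Mechanisms\\ for a Unit-Demand Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

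\begin{abstract}
A seller offers $n$ items to one unit-demand buyer. She knows the marginal distribution of each value, and she evaluates a mechanism by its revenue under the worst joint distribution with these marginals. For an additive buyer, item pricing is optimal under this criterion (Carroll, 2017). We study how far it can fall below the optimal mechanism, which may sell lotteries, for a unit-demand buyer.

For arbitrary marginals the worst-case ratio is $\Theta(n)$. For regular marginals it is $O(\log^4 n)$ and $\Omega((\log n/\log\log n)^4)$. The upper bound is attained by a greedy pricing, which for bounded values can be computed efficiently from tail probabilities. The lower bound answers negatively the open question of Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen (2020) on constant-factor pricing for regular marginals, when the benchmark is the optimal mechanism. We do not settle the version whose benchmark is the best pricing.
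\end{abstract}

\section{Introduction}

Much of the theory of multi-item revenue maximization asks when a seller can safely restrict herself to posting prices. For a unit-demand buyer with a known prior, the answer depends on correlation. If values are independent, item prices earn a constant fraction of the optimal revenue~\cite{CHK,CMS}. If they are correlated, a menu of lotteries can earn unboundedly more than any pricing, even with a fixed number of items~\cite{BCKW,HN}. The menus in these examples are fitted closely to the joint distribution, so it is natural to suspect that a seller who does not know the correlation has little use for them.

Carroll~\cite{Carroll} confirmed this suspicion for an additive buyer. If the seller knows only the marginals and maximizes her worst-case revenue, then pricing each item separately is exactly optimal. Gravin and Lu~\cite{GL} extended his theorem to a buyer with a budget and asked about unit demand.

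Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen~\cite{BFGLT} took up that question, asking whether simple pricings always approximate the optimal worst-case revenue. They identified the obstacle as \emph{cannibalization}: an adversary can arrange that whenever the buyer values an expensive item, he also values a cheap one. They proved that the best pricing is NP-hard to approximate within $n^{1/2-\varepsilon}$. They also proved that if the marginals have monotone hazard rate (MHR), then one price is within a factor $3.443$ of the optimal mechanism. Their hardness result concerns finding good prices. It leaves open whether good prices \emph{exist}, that is, whether Carroll's theorem survives in approximate form.

Our first result is that it does not.

\begin{theorem}[See Theorem~\ref{thm:linear}]
For every $n$ there are $n$ marginals for which a menu of lotteries earns $\Omega(n)$ under every correlation, while under one fixed correlation every pricing earns at most $2$. For all marginals with finite monopoly revenues, the optimal guarantee is at most $2n$ times the best guarantee of a pricing.
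\end{theorem}

Each of these marginals has monopoly revenue at most $1$. Cannibalization therefore holds every pricing to the order of what one item yields. The lottery menu hands over at most one item and uses no information about the correlation, yet it earns a constant fraction of what could be guaranteed from an \emph{additive} buyer.

The main open question of~\cite{BFGLT} concerns regular marginals. It asks for efficiently computable prices that give a constant-factor approximation, and would accept even the best pricing as the benchmark. For the stronger benchmark of the optimal mechanism, the one used in their MHR theorem, we determine the best possible ratio up to factors of $\log\log n$.

\begin{theorem}[See Theorem~\ref{thm:upper}]
For any $n$ regular marginals, a greedy pricing guarantees an $\Omega(1/\log^4 n)$ fraction of the optimal guarantee over all mechanisms. Given the largest median, a bound $H$ on the ratio of any value to this median, and an oracle for tail probabilities, it can be computed in time polynomial in $n$ and $\log H$.
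\end{theorem}

\begin{theorem}[See Theorem~\ref{thm:lower}]
For all large $n$ there are $n$ regular marginals for which the optimal guarantee exceeds that of every pricing by a factor $\Omega((\log n/\log\log n)^4)$.
\end{theorem}

The worst-case cost of restricting to prices is thus constant for MHR marginals, $\log^{4-o(1)}n$ for regular marginals, and linear in general. To our knowledge, neither a super-constant lower bound for arbitrary marginals nor a sublinear upper bound for regular marginals has appeared before.

\paragraph{Techniques.}
Both lower bounds use \emph{upgrade menus}. The buyer starts with the empty lottery and may buy any subset of a sequence of upgrades with doubling prices. An upgrade raises the probabilities of some items and lowers those of others. The decreases let us offer many upgrades while keeping the total probability at most one. The doubling prices bound the payment from below, up to a small error, by a sum of one term per item. The expectation of such a sum does not depend on the correlation.

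For the upper bound we need one correlation under which all mechanisms earn little. We build it as a mixture of essentially one-dimensional families of types. Reproducing the marginals exactly with few such families is a covering problem, and the stopping condition of the greedy algorithm shows how to solve it.

We do not decide whether the best \emph{pricing} for regular marginals has a polynomial-time constant approximation. Our results also raise the corresponding question for lotteries.

\begin{open}
For regular marginals, can one efficiently compute a lottery mechanism, possibly described implicitly, that achieves a constant fraction of the optimal guarantee?
\end{open}

\subsection{Comparison with Bayesian Optimal Mechanisms}

With independent values, lotteries improve on item prices by a factor of at most $4$~\cite{CMS}, which Jin and Lu~\cite{JL} reduced to $3$. With a known correlated prior the factor is infinite~\cite{BCKW,HN}. The correlation-robust model lies strictly between the two.

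Our constructions take from Briest et al.~\cite{BCKW} and Hart and Nisan~\cite{HN} the idea of collecting revenue at many separated scales of value. Psomas, Schvartzman and Weinberg~\cite{PSW} showed that this framework captures every infinite Bayesian separation, and the telescoping argument in Lemma~\ref{lem:adversary} is close to their use of incentive constraints between scales. In those constructions the designer chooses the types at each scale. Here the adversary chooses them after seeing the menu, so the payment must be controlled at every valuation profile.

\subsection{Other Related Work}

Bounding payments from below by a separable function is the dual approach of Gravin and Lu~\cite{GL}. Our certificate, which compares an inner product with a maximum over combinatorial patterns, resembles the hyperplane separation bound for nonnegative rank (see~\cite{Rothvoss}). The greedy pricing builds on the geometrically spread prices used in~\cite{BFGLT} for truncated equal-revenue marginals. The sequences it selects are weighted relatives of the expanding sequences of Briest and Krysta~\cite{BK}.

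For one item and many buyers, Bei et al.~\cite{BGLT} show that sequential posted prices are a constant-factor approximation in the correlation-robust model. Che and Zhong~\cite{CZ} study robust multi-item selling under moment information. Our buyer purchases a single menu entry, as is standard. If he may purchase many, lotteries improve on item prices by only a logarithmic factor in the Bayesian model~\cite{CTT}.

\section{Preliminaries}

\subsection{Model}

\paragraph{Problem instance.}
There are $n\ge2$ items, and the buyer has values $v\in\mathbb R_+^n$. An instance specifies the marginal distribution $F_i$ of each $v_i$. A joint distribution $F$ with these marginals is \emph{compatible}. We write $G_i(t)=\Pr[v_i\ge t]$ and $\Mye(F_i)=\sup_t tG_i(t)$, and assume $0<\Mye(F_i)<\infty$. No mechanism for item $i$ alone earns more than $\Mye(F_i)$~\cite{Myerson}.

\paragraph{Mechanisms.}
A \emph{lottery} is a vector $x\ge0$ with $\sum_i x_i\le1$; the buyer values it at $x\cdot v$. A \emph{mechanism} $M$ measurably assigns to each $v\in\mathbb R_+^n$ a lottery $x(v)$ and a payment $\pi(v)\ge0$, such that
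\[
U(v):=x(v)\cdot v-\pi(v)\ \ge\ \max\{0,\ x(v')\cdot v-\pi(v')\}\qquad\text{for all }v,v'.
\]
A finite menu of priced lotteries that includes the free empty lottery defines a mechanism. A \emph{pricing} $p$ is the menu that offers each item $i$ at a price $p_i\in[0,\infty]$. All our bounds hold for every tie-breaking rule.

\paragraph{Regular marginals.}
We call $F_i$ \emph{regular} if $1/G_i\colon[0,\infty)\to[1,\infty]$ is convex. For distributions with a positive density on an interval, this is the usual requirement that the virtual value be nondecreasing (see~\cite{Ewerhart}). As in~\cite{BFGLT}, an atom at the top of the support is allowed.

\subsection{The Max-Min Objectives}

Let $\Rev(M,F)=\E_{v\sim F}[\pi(v)]$ and $\Rev(F)=\sup_M\Rev(M,F)$. For a pricing we write $R(p,F)$ for the revenue and $R(p)=\inf_F R(p,F)$ for the guarantee. Infima are always over compatible distributions. We compare
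\[
R^*=\sup_p R(p)\qquad\text{with}\qquad \OPT=\sup_M\inf_F\Rev(M,F).
\]
Note that $\OPT\le\Rev(F)$ for every compatible $F$. The following weak form of Carroll's bound is proved in Appendix~\ref{app:simple} for completeness.

\begin{observation}\label{obs:simple}
$\OPT\le2\sum_i\Mye(F_i)\le 2nR^*$.
\end{observation}

\section{Upgrade Menus and a Linear Gap}\label{sec:linear}

In this section we show that Observation~\ref{obs:simple} is tight up to a constant, even when the densities of the marginals are close to one another.

\begin{theorem}\label{thm:linear}
For every $n$ and $\varepsilon\in(0,\frac12]$ there is an instance with $\OPT\ge\varepsilon^2n/144$ that has a compatible $F$ with $R(p,F)\le1/(1-\varepsilon)$ for every pricing $p$. Each marginal has density between $(1-\varepsilon)/t^2$ and $1/t^2$ on a common interval $[1,H)$, and has its remaining mass at $0$.
\end{theorem}

Since one $F$ works for all pricings, drawing the prices at random does not help the seller.\footnote{For fixed $\varepsilon$, the range $H$ must be exponential in $n$. The comonotonic coupling has welfare $\int\max_iG_i(t)\,dt\le(1+\ln H)\max_i\Mye(F_i)$, so $\OPT\le(1+\ln H)R^*$.}

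\subsection{Upgrade Menus}

We describe instances by a matrix $A\in(0,1]^{n\times m}$. For an integer $L$, put $T_\ell=2^{(\ell-1)L}$ and call $[T_\ell,T_{\ell+1})$ \emph{level} $\ell$, for $\ell\in[m]$. On level $\ell$, item $i$ should look like an equal-revenue distribution with revenue $A_{i\ell}$.

\begin{definition}
A sequence of instances indexed by $L$ \emph{realizes} $A$ if always $G_i(t)\le1/t$, and
\[
\tfrac1L\,\E\bigl[v_i\,\one[v_i\text{ is in level }\ell]\bigr]\longrightarrow A_{i\ell}\ln2\qquad\text{as }L\to\infty,\text{ for all }i,\ell.
\]
\end{definition}

The upgrades are the columns $\lambda^1,\dots,\lambda^m$ of a second matrix $\lambda\in\mathbb R^{n\times m}$.

\begin{definition}
For $z\in[0,1]^m$ let $x_i(z)=\max_{1\le s\le m+1}\sum_{\ell\ge s}\lambda_{i\ell}z_\ell\ge0$. Define
\[
\wid(\lambda)=\max_{J\subseteq[m]}\ \sum_i x_i(\one_J).
\]
\end{definition}

The vector $x(\one_J)$ results from adding the columns in $J$ in order, resetting a coordinate to zero whenever it becomes negative. By convexity, $\sum_ix_i(z)\le\wid(\lambda)$ for all $z\in[0,1]^m$. Write $\langle\lambda,A\rangle=\sum_{i,\ell}\lambda_{i\ell}A_{i\ell}$.

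\begin{lemma}[Upgrade menus]\label{lem:upgrade}
If a sequence of instances realizes $A$ and $\langle\lambda,A\rangle>0$, then for all large $L$,
\[
\OPT\ge\frac{\langle\lambda,A\rangle}{3\wid(\lambda)}.
\]
\end{lemma}

\begin{proof}
Scale $\lambda$ to have width $1$. Let $\Lambda=\sum_{i,\ell}|\lambda_{i\ell}|$ and take $L\ge\Lambda$. For $k\in\{0,\dots,mL-1\}$ let $\ell(k)$ be the level containing $2^k$. For each $S\subseteq\{0,\dots,mL-1\}$, offer the lottery
\[
X_i(S)=\max_{s}\sum_{k\in S,\ k\ge s}\frac{\lambda_{i,\ell(k)}}{L}\qquad\text{at price}\qquad\sum_{k\in S}2^k,
\]
where the empty sum is allowed. The terms from one level are equal, so the maximum is attained at a boundary between levels. Hence $X(S)=x(z)$ for $z_\ell=|\{k\in S:\ell(k)=\ell\}|/L$, and $X(S)$ is a lottery.

Fix $v$ and let $y_\ell=\lambda^\ell\cdot v/L$. We claim that $y_{\ell(k)}>2^k$ implies $\pi(v)\ge2^k$. Otherwise the buyer chooses a set $S\subseteq\{0,\dots,k-1\}$. But $X(S\cup\{k\})\ge X(S)+\lambda^{\ell(k)}/L$, so he strictly prefers $S\cup\{k\}$. Applying the claim to the largest $k$ with $2^k<y_\ell$ gives
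\begin{equation}\label{eq:pay}
T_\ell<y_\ell\le T_{\ell+1}\quad\Longrightarrow\quad 2\pi(v)\ge y_\ell.
\end{equation}

Now consider the separable function
\[
\Phi(v)=\frac1L\sum_{i,\ell}\lambda_{i\ell}\,v_i\,\one[v_i\text{ is in level }\ell].
\]
Its expectation is the same under all compatible distributions and tends to $\langle\lambda,A\rangle\ln2$. Let $V=\max_iv_i$. If $V<1$ then $\Phi(v)=0$. If $V$ is in level $\ell$, then $y_\ell\le\Lambda V/L<T_{\ell+1}$, so \eqref{eq:pay} gives $2\pi(v)\ge y_\ell-T_\ell$. Moreover $\Phi(v)$ and $y_\ell$ differ only through coordinates below $T_\ell$, so $|\Phi(v)-y_\ell|\le\Lambda T_\ell/L\le T_\ell$. As $\Phi(v)\le\Lambda V/L$ always holds, we obtain
\[
\Phi(v)-2\pi(v)\le\min\{2T_\ell,\ \Lambda V/L\}\le\sqrt{2\Lambda T_\ell V/L}.
\]
If $V\ge T_{m+1}$, the same bound holds with $\ell=m+1$, since $\Phi(v)\le\Lambda T_{m+1}/L$.

Under any compatible distribution $\Pr[V\ge t]\le n/t$, so $\E[\sqrt V\,\one[V\ge T_\ell]]\le2n/\sqrt{T_\ell}$. Therefore
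\[
2\,\E[\pi]\ge\E[\Phi]-2n(m+1)\sqrt{2\Lambda/L}.
\]
The last term tends to $0$, and $(\ln2)/2>1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

We choose upgrades whose entries are negative on average, which keeps the width small, but positive on average when weighted by $A$.

\paragraph{The instance.}
Let $m=n^2$, and draw the entries $A_{i\ell}\in\{1,1-\varepsilon\}$ uniformly and independently. Give $F_i$ density $A_{i\ell}/t^2$ on level $\ell$ and put its remaining mass at $0$. These instances realize $A$.

\paragraph{Lotteries.}
Let $\lambda_{i\ell}=1$ if $A_{i\ell}=1$, and $\lambda_{i\ell}=-(1+\varepsilon/2)$ otherwise. With probability at least $\frac12$, at least half the entries of $A$ equal $1$. In that case
\[
\langle\lambda,A\rangle\ge\tfrac{nm}2\bigl(1-(1+\varepsilon/2)(1-\varepsilon)\bigr)\ge\varepsilon nm/4.
\]
Exchanging the maxima in the definition of width gives
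\[
\wid(\lambda)=\max_{s\in[m+1]^n}\ \sum_\ell\Bigl(\sum_{i:\,s_i\le\ell}\lambda_{i\ell}\Bigr)^+.
\]
Let $c=\varepsilon/4$. Each $\lambda_{i\ell}$ has mean $-c$ and range at most $9/4$, so Hoeffding's lemma gives $\E[e^{c\lambda_{i\ell}}]\le e^{-c^2+c^2}=1$. Thus $\E[\exp(c(\sum_{i\in S}\lambda_{i\ell})^+)]\le2$ for every fixed $S$. The columns are independent, so Markov's inequality and a union bound over $s$ give
\[
\Pr[\wid(\lambda)>3m/c]\le(m+1)^n\,2^m e^{-3m}\le e^{-m}<\tfrac12,
\]
where we used $n^2+1\le e^n$. Fix a matrix with $\langle\lambda,A\rangle\ge\varepsilon nm/4$ and $\wid(\lambda)\le12m/\varepsilon$. For large $L$, Lemma~\ref{lem:upgrade} gives $\OPT\ge\varepsilon^2n/144$.

\paragraph{Pricings.}
Draw $\tau$ with density $1/t^2$ on $[1,\infty)$. If $\tau$ is in level $\ell$, independently set each $v_i$ to $\tau$ with probability $A_{i\ell}$ and to $0$ otherwise. If $\tau\ge T_{m+1}$, set $v=0$. This defines a compatible $F$. Given $p$, number the finitely priced items in order of price. A buyer who pays a positive amount pays $p_i$, where $i$ is the first item with nonzero value, and has $\tau\ge p_i$. For each $i$ this has probability at most $\varepsilon^{i-1}/p_i$. Hence $R(p,F)\le\sum_i\varepsilon^{i-1}\le1/(1-\varepsilon)$. \qed

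\section{A Polylogarithmic Approximation for Regular Marginals}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For any $n$ regular marginals there are a pricing $p$ and a compatible $F$ with
\[
\OPT\le\Rev(F)\le O(\log^4n)\cdot R(p).
\]
Given the largest median $\mu$, a bound $H\mu$ on all values, and an oracle for the functions $G_i$, the pricing can be computed in time polynomial in $n$ and $\log H$.
\end{theorem}

Here the median of $F_i$ is $\max\{t:G_i(t)\ge\frac12\}$. Scale values so that $\mu=\frac12$. Then $G_i(1)\le\frac12$ for all $i$, and offering only an item with median $\mu$ at price $\frac14$ earns at least $\frac18$. Proofs omitted from this section appear in Appendix~\ref{app:upper}.

\subsection{Profiles of Regular Distributions}

It is convenient to use the shifted values $u_i=v_i+1$. Call $[2^{j-1},2^j)$ \emph{window} $j$, and define
\[
a_i(j)=2^j\Pr[u_i\ge2^j]\quad(j\ge1),\qquad d_i(j)=4\bigl(a_i(j-2)-a_i(j-1)\bigr)\quad(j\ge3),
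\]
with $d_i(1)=d_i(2)=0$. We call $(a_i,d_i)$ the \emph{profile} of item $i$.

\begin{lemma}\label{lem:profile}
Let $F_i$ be regular with $G_i(1)\le\frac12$. Then $a_i$ is nonincreasing and at most $1$. On each window $j\ge2$, the law of $u_i$ is the sum of a \emph{smooth part} with density $a_i(j)/u^2$ and a nonnegative \emph{rough part} of total mass $d_i(j+1)2^{-(j+1)}$.
\end{lemma}

\begin{proof}
Let $g=1/G_i$. Since $g(0)=1$ and $g(1)\ge2$, convexity gives $g(s)\ge1+s$ for $s\ge1$. For $1\le s<t$ with $g(s)<\infty$, it then gives
\[
g(t)\ge g(s)+(t-s)\frac{g(s)-1}{s}\ge g(s)\,\frac{t+1}{s+1}.
\]
So $\alpha(u)=u\Pr[u_i\ge u]$ is nonincreasing and at most $1$ for $u\ge2$. An interval $[u,u')$ inside window $j$ has mass $\alpha(u)/u-\alpha(u')/u'\ge a_i(j)(1/u-1/u')$, so the law dominates the smooth part. The mass left in the window is $2(a_i(j-1)-a_i(j))2^{-j}$.
\end{proof}

\subsection{The Seller's Algorithm}

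Let $a_i(\infty)=\lim_ja_i(j)$, and choose $m$ with $a_i(m)-a_i(\infty)\le1/n$ for all $i$. For bounded values, $m=O(1+\log H)$ suffices. Let $K=\lceil\log_2n\rceil$ and $h_k=2^{-k}$. For each $h\in\{h_0,\dots,h_K\}$ do the following.
\begin{enumerate}
\item Start with $Y(h)=\emptyset$ and scan $j=m,m-1,\dots,1$. Add $j$ to $Y(h)$ if some item $i$ has
\[
a_i(j)\ge h\qquad\text{and}\qquad\sum_{y\in Y(h)}a_i(y)<h.
\]
Record one such item as the \emph{witness} of $j$.
\item Write $Y(h)=\{y_1<y_2<\cdots\}$. For each $s\equiv1\pmod5$, price the witness of $y_s$ at $2^{y_s-2}$. Price all other items at $\infty$, and call the result $p^h$.
\end{enumerate}
A witness is an item that can earn about $h$ at its own scale and cannibalizes little from the more expensive items already chosen. No item is a witness twice, so $p^h$ is well defined and $|Y(h)|\le n$.

\begin{lemma}\label{lem:greedy}
We have $R(p^h)\ge h|Y(h)|/80$. Moreover, whenever $j\le m$ and $a_i(j)\ge h$,
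\begin{equation}\label{eq:maximal}
\sum_{y\in Y(h),\ y\ge j}\min\{a_i(y),h\}\ge h.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:maximal} holds because either $j$ was added, or item $i$ failed the second condition at $j$.

Let $S$ be the set of indices used in Step 2, and let $i_s$ be the witness of $y_s$. For $s\in S$, let $E_s$ be the event that $u_{i_s}\ge2^{y_s}$ and that $u_{i_r}<2^{y_s-1}$ for all $r<s$ in $S$. On $E_s$, item $i_s$ gives positive utility and beats every cheaper item, so the buyer pays at least $2^{y_s-2}$. Under any compatible distribution,
\[
\Pr[E_s]\ge2^{-y_s}\Bigl(h-2\sum_{r\in S,\ r<s}a_{i_r}(y_s-1)\Bigr).
\]
By monotonicity, $a_{i_r}(y_s-1)$ is at most the average of $a_{i_r}$ over $y_{s-4},\dots,y_{s-1}$. The choice of $i_r$ therefore gives $\sum_{s\in S,\,s>r}a_{i_r}(y_s-1)<h/4$. The prices are distinct powers of two, so the payment is at least $\frac12\sum_{s\in S}2^{y_s-2}\one[E_s]$. Its expectation is at least $\frac18|S|(h-h/2)\ge h|Y(h)|/80$.
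\end{proof}

Let $P=\max_kh_k|Y(h_k)|$. The algorithm returns the corresponding $p^{h_k}$ if $P\ge1$, and the single price $\frac14$ otherwise. It runs within the stated time bound and guarantees at least $\max\{P,1\}/80$.

\subsection{The Adversary's Correlation}

The adversary will use families of types indexed by a set $J$ of windows. As we move up through $J$, items join the family and never leave. Items that have joined share a common value, except that an item may have a smaller value in the window where it joins. The following definition records which marginals can be assembled in this way.

\begin{definition}
A \emph{route} is a set $J$ of windows. A \emph{ride} on $J$ is a pair of sequences of the form
\[
(\one_{J\cap[t,\infty)},\,0)\qquad\text{or}\qquad(\one_{J\cap(t,\infty)},\,\one_{\{t\}}),\qquad t\in J.
\]
A \emph{scheme} is a countable family of routes $J_\omega$ with weights $w_\omega>0$. Its \emph{cost} is $\sum_\omega w_\omega$. It \emph{covers} a pair of sequences if that pair equals a nonnegative combination of rides in which the coefficients of the rides on each $J_\omega$ sum to at most $w_\omega$.
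\end{definition}

Covering requires equality. On the other hand, each item may use the full weight of every route.

\begin{lemma}\label{lem:adversary}
If a scheme of cost $W$ covers the profile of every item, then some compatible $F$ has $\Rev(F)\le8W+8$.
\end{lemma}

\begin{proof}
Let $T=2^{j_0}$ be the least power of two that is at least $\max\{W,4\}$. Remove from the law of $u_i$ its smooth parts on windows $j>j_0$ and its rough parts on windows $j\ge j_0$. Call the remainder the \emph{low part}. It is supported below $T$.

Choose each pair $(\omega,j)$ with $j\in J_\omega$ and $j>j_0$ with probability $w_\omega2^{-j}$. These probabilities sum to at most $W/T\le1$. If no pair is chosen, draw every $u_i$ from its normalized low part. Otherwise draw $\theta\in[\frac12,1)$ with density $\theta^{-2}$ and put $\tau_j=\theta2^j$. Each item picks a ride on $J_\omega$ with probability equal to the coefficient of that ride divided by $w_\omega$, and with the remaining probability picks none. Then:
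\begin{itemize}
\item if the first sequence of its ride is $1$ at $j$, set $u_i=\tau_j$;
\item if the second sequence is $1$ at $j$, draw $u_i$ from its normalized rough part on window $j-1$;
\item in all other cases, draw $u_i$ from its normalized low part.
\end{itemize}
The first case gives density $a_i(j)/u^2$ on window $j$, and the second has probability $d_i(j)2^{-j}$. By Lemma~\ref{lem:profile}, the resulting $F$ is compatible.

Fix a mechanism. Fix also $\omega$, $\theta$, the rides, and the remaining draws for each $j\in J_\omega$ with $j>j_0$. This gives types $v^j$ whose shifted values are all at most $\tau_j$. Let $j<j'$ be consecutive among these windows. An item in one of the first two cases at $j$ has $u_i=\tau_{j'}$ at $j'$, and any other item has $v^j_i\le T$. So for every $i$,
\[
v_i^{j'}/\tau_{j'}\ge v_i^j/\tau_j-T/\tau_j.
\]
Type $v^{j'}$ may report $v^j$, and $\tau_{j'}\ge2\tau_j$. Hence
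\[
\frac{U(v^{j'})}{\tau_{j'}}\ge\frac{x(v^j)\cdot v^j-T}{\tau_j}-\frac{\pi(v^j)}{\tau_{j'}}\ge\frac{U(v^j)}{\tau_j}+\frac{\pi(v^j)}{2\tau_j}-\frac T{\tau_j}.
\]
We have $U\ge0$, $U(v^j)+\pi(v^j)\le\tau_j$ and $\sum_jT/\tau_j\le2$. Telescoping gives $\sum_j\pi(v^j)/\tau_j\le6$. Since $2^{-j}\le1/\tau_j$, route $\omega$ contributes at most $6w_\omega$ to the revenue. If no pair is chosen, the payment is at most $T$. Thus $\Rev(F)\le6W+T\le8W+8$.
\end{proof}

\subsection{Constructing a Cheap Scheme}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:greedy} and~\ref{lem:adversary} and the next proposition.

\begin{proposition}\label{prop:scheme}
Some scheme of cost $O((P+1)\log^4n)$ covers the profile of every item.
\end{proposition}

The difficulty is that an item cannot leave a route, whereas $a_i$ decreases. With sparse random routes, an item can be present on a chosen interval and only rarely present afterwards. We call this later presence a \emph{leak}.

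\begin{lemma}[Packets]\label{lem:packets}
Partition $[m]$ into at most $2^D$ intervals, called \emph{cells}, where $D\ge1$ is an integer. For $e\in[m]$, $\gamma\in(0,1)$ and $c>0$, there is a scheme $\mathcal S(e,\gamma,c)$ of cost $O(cD^2/\gamma)$ that covers every nonnegative combination, with coefficients summing to at most $c$, of the following \emph{packets}:
\begin{itemize}
\item the \emph{rough packet} $(\gamma\one_{(t,e]},\ \one_{\{t\}})$, for each $t\le e$;
\item the \emph{interval packet} $(\one_{[s,t]}+\gamma'\one_{(t,e]},\ 0)$, for each interval $[s,t]\subseteq[1,e]$ that is a union of cells. Here $\gamma'\in[0,\gamma]$ is a number depending on the interval.
\end{itemize}
\end{lemma}

The leak of a packet is its multiple of $\one_{(t,e]}$. Leaks must fit under the later part of $a_i$, and \eqref{eq:maximal} provides the room. Put
\[
Y_k=Y(h_0)\cup\dots\cup Y(h_k),\qquad\text{so that}\qquad|Y_k|\le\min\{2P/h_k,\ n(K+1)\}.
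\]
For an item with profile $(a,d)$, its \emph{class} $k$ is the interval $I_k=\{j\le m:h_k\le a(j)<2h_k\}$, for $0\le k\le K$. We ignore empty classes and write $I_k=[s_k,t_k]$. The next lemma divides the room among the classes.

\begin{lemma}[Budgets]\label{lem:budgets}
For each item there are nonincreasing functions $b_k\colon[m]\to\mathbb R_+$, one per class, with $\sum_kb_k\le a$ and $\sum_{y\in Y_k,\,y\ge t_k}b_k(y)=h_k/10$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
\emph{The shared routes.} For each $k$ and each integer $r\ge0$ with $2^r\le|Y_k|$, mark every $2^r$-th point of $Y_k$, starting with the largest and moving down. There are at most $2|Y_k|/2^r$ such \emph{$(k,r)$-marks}, and each $(k,r+1)$-mark is a $(k,r)$-mark. Let $\delta=2^{-12}$. The scheme contains:
\begin{itemize}
\item a copy of $\mathcal S(e,\delta2^{-r},13h_k)$ for every $k$, $r$ and $(k,r)$-mark $e$;
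\item the routes $\{y+1\}$ and $\{y+2\}$, each of weight $8h_k$, for every $k$ and $y\in Y_k$;
\item the route $\{m+1,m+2,\dots\}$, of weight $1$.
\end{itemize}
The cells are specified below and number $O(n^2\log n)$. Each pair $(k,r)$ therefore costs
\[
O\bigl(|Y_k|2^{-r}\cdot h_k2^r\log^2n\bigr)=O(P\log^2n).
\]
There are $O(\log^2n)$ pairs, so the shared routes cost $O((P+1)\log^4n)$. We now fix an item and cover all but a small part of its profile with them.

\emph{Mixing packets.} For a class $k$, let $e_r$ be the first $(k,r)$-mark that is at least $t_k$. It exists by \eqref{eq:maximal}, and $e_0\le e_1\le\cdots$. Let $\Delta_r=b_k(e_r)-b_k(e_{r+1})\ge0$, where the second term is $0$ for the largest $r$. Fewer than $2^r$ points of $Y_k$ lie in $[t_k,e_r)$. So for $2^r\le q<2^{r+1}$, the $q$-th point of $Y_k\cap[t_k,m]$ is at least $e_r$. It follows that
\[
\frac{h_k}{10}\le\sum_r2^rb_k(e_r)\le2Z,\qquad\text{where }Z=\sum_r2^r\Delta_r.
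\]
One \emph{unit} of a class-$k$ packet means coefficient $2^r\Delta_r/Z$ of that packet in the copy belonging to $(k,r,e_r)$, for every $r$. These coefficients sum to $1$. Each class will use at most $13h_k$ units, so no copy is overused.

Expand each leak using $\one_{(t,e]}=\one_{[1,e]}-\one_{[1,t]}$. This writes the total leak of the packets used so far as $\Phi-\Psi$. Both functions are nonincreasing, $0\le\Psi\le\Phi$, and $\Phi$ changes only immediately after points of $Y_K$. A class that has used at most $13h_k$ units contributes to $\Phi(j)$ at most
\[
13h_k\sum_{r:\,e_r\ge j}\frac{2^r\Delta_r}{Z}\,\delta2^{-r}\le260\,\delta\,b_k(j)\le\frac{b_k(j)}8.
\]
So $\Phi\le a/8$ on $[m]$ throughout the construction.

\emph{Covering $d$.} For each class, $\sum_{t\in I_k}d(t+2)\le4a(s_k)\le8h_k$. For $t\in I_k$ with $t+2\le e_0$, use $d(t+2)$ units of the class-$k$ rough packet at $t+2$. For the other $t\in I_k$ we have $t+2\in\{e_0+1,e_0+2\}$, and we use the singleton routes, which leak nothing. Let $\Psi_0$ be the function $\Psi$ after doing this for all classes.

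\emph{The cells.} On $I_k$, let $\hat a$ be $a+\Psi_0$ rounded down to a multiple of $h_k/n$. It is nonincreasing there and lies in $[h_k,\frac94h_k]$. Cut $[m]$ after every point of $Y_K$ and, for every item, after each $t_k$ and each window where $\hat a$ drops. This gives $O(n^2\log n)$ cells. Rough packets do not depend on the cells, so the definition is not circular.

\emph{Covering $a$.} Treat the classes in increasing order of $k$. Interval packets of earlier classes do not affect $\Psi$ on $I_k$, so the current leak on $I_k$ is $\Phi-\Psi_0$. We will supply $\hat a-\Phi$ on $I_k$, for this current $\Phi$.

One unit of the interval packet for $[s_k,t]$ equals $1$ on that interval and some constant $\gamma_t\le\delta$ on $(t,t_k]$. For each $t<t_k$ in $I_k$ at which $\hat a$ drops, use $(\hat a(t)-\hat a(t+1))/(1-\gamma_t)$ units. This takes at most $2h_k$ units. On $I_k$ it supplies $\hat a-\hat a(t_k)+C$, for a constant $0\le C\le2\delta h_k$.

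What remains to be supplied is $\hat a(t_k)-C-\Phi$. This function is nondecreasing and changes only between cells. It lies in $[0,3h_k]$, because $\Phi\le h_k/4$ on $I_k$. So it is supplied exactly by at most $3h_k$ units of packets for intervals $[s,t_k]$. The class has now used at most $(8+2+3)h_k$ units. The total on $I_k$ is $\hat a-\Psi_0\in[a-1/n,\,a]$, and later classes do not change it.

\emph{The remainder.} Use the route $\{m+1,m+2,\dots\}$ to supply $a(\infty)$ beyond $m$. On a window $j\le m$ that belongs to no class, we have supplied at most $a(j)/8$, and $a(j)<1/n$. So the uncovered part $(a',d')$ of the profile has $0\le a'\le1/n$. The sequence $d'$ comes from drops of $a$ at windows in no class, so $\sum_jd'(j)\le4/n$. By binary expansion, $a'=\frac1n\sum_{q\ge1}2^{-q}\one_{J_q}$ for some sets $J_q$. These routes, together with singleton routes for $d'$, cover the remainder at cost at most $5/n$. Adding them for all items costs at most $5$.
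\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all large $n$ there are $n$ regular marginals with densities, and a compatible $F$, such that
\[
\OPT\ge\Omega\bigl((\log n/\log\log n)^4\bigr)\cdot\sup_pR(p,F).
\]
\end{theorem}

\subsection{Construction and Proof Outline}

Proposition~\ref{prop:scheme} lost two logarithms in Lemma~\ref{lem:packets}, one in summing over $r$, and one in summing over $k$. The construction forces each of these losses. Upgrades based on the Hilbert transform give the first two. Items with tails of different lengths give the third, and a Ramsey graph gives the fourth.

In this section $K$ is a large integer, and
\[
B=K^7,\qquad N=B^{2K},\qquad U_k=B^{K+2k},\qquad h_k=1/U_k\qquad(k\in[K]).
\]
Fix a graph on $[K]$ whose cliques and independent sets all have size $O(\log K)$~\cite{Erdos}. Arrange the levels into $K$ consecutive \emph{regions}. Region $k$ consists of $U_k$ consecutive \emph{units}, each unit consists of $N$ consecutive \emph{blocks}, and each block consists of $N$ consecutive levels.

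There is one item for every \emph{home level} and every \emph{rank} $r\in[K]$. Suppose item $i$ has rank $r$ and its home level $\ell_i$ lies in unit $u$ of region $k$. Its row is
\[
A_{i\ell}=\begin{cases}
h_k&\text{if }\ell\le\ell_i,\\
h_kB^{-r}&\text{if }\ell>\ell_i\text{ is in units }u,\dots,u+B^r\text{ of region }k,\\
h_k^2/B&\text{if }\ell\text{ is in a later unit of region }k,\\
h_kh_c/B&\text{if }\ell\text{ is in a region }c>k\text{ not adjacent to }k,\\
Bh_kh_c&\text{if }\ell\text{ is in a region }c>k\text{ adjacent to }k.
\end{cases}
\]
We call the levels in the third and fourth cases \emph{remote} for $i$. Every row is nonincreasing, since $h_k\le B^{-K}$ and $h_{c+1}=h_c/B^2$. Every entry in a column of region $k$ is at most $h_k$. The number of items satisfies $\log n=\Theta(K\log K)$.

Let $A_i(t)$ be the entry of row $i$ at the level containing $t$. For this purpose, extend the first level down to $0$ and the last level up to $\infty$. Define the marginals by
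\[
G_i(t)=1/g_i(t),\qquad g_i(t)=1+\int_0^t\frac{ds}{A_i(s)}.
\]
Each $g_i$ is convex, so the marginals are regular, and $G_i(t)\le1/(1+t)$. Integration by parts gives
\[
\E\bigl[v_i\one[T_\ell\le v_i<T_{\ell+1}]\bigr]=A_{i\ell}\ln\frac{g_i(T_{\ell+1})}{g_i(T_\ell)}+O(1)=A_{i\ell}L\ln2+O_K(1),
\]
with error terms independent of $L$. So these instances realize $A$.

\begin{lemma}\label{lem:lotteries}
For large $L$, $\OPT=\Omega(K^4\log K)$.
\end{lemma}

\begin{lemma}\label{lem:pricings}
For every $L$, some compatible $F$ has $R(p,F)=O(\log K)$ for all $p$.
\end{lemma}

These lemmas give a ratio of $\Omega(K^4)$, and $K=\Theta(\log n/\log\log n)$. For other values of $n$, take the largest $K$ that fits and add items with values uniform on $[0,1]$. This does not lower $\OPT$, and it adds at most $1$ to the bound on pricings. Theorem~\ref{thm:lower} follows.

\subsection{Proof of Lemma~\ref{lem:lotteries}}

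We use M.~Riesz's theorem on the discrete Hilbert transform~\cite{Riesz}: for each $1<q<\infty$, convolution with the sequence $(1/(s+\frac12))_{s\in\mathbb Z}$ is a bounded operator on $\ell^q(\mathbb Z)$.

\paragraph{The upgrades.}
Let $\kappa=(\ln N)/12$. For an item $i$ of rank $r$, set $\lambda_{i\ell}=0$ before its home block and $\lambda_{i\ell}=1/(\ell_i-\ell+\frac12)$ inside it. After the home block, set $\lambda_{i\ell}=-w\kappa/N^2$, where
\[
w=\begin{cases}
B^r&\text{in the home unit},\\
1&\text{in the next }B^r\text{ units of the home region},\\
K^6&\text{on remote levels},\\
0&\text{in later adjacent regions}.
\end{cases}
\]

\paragraph{The inner product.}
Consider the $N$ items of one rank with home in one block of region $k$. Inside this block, their positive entries of $\lambda$ sum to at least $\sum_{s\le N}\ln(2s+1)\ge N(\ln N-1)$, and are multiplied by $h_k$. Their negative entries there have no larger total size, and are multiplied by at most $h_k/B$. So the home block contributes at least $\frac12h_k\ln N$ per item on average. Each of the three nonzero cases of $w$ costs an item at most $\kappa h_k$. For remote levels, this is because each region $c\ge k$ costs at most $U_cK^6\kappa h_kh_c/B=\kappa h_k/K$. Region $k$ is home to $KU_kN^2$ items, so
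\begin{equation}\label{eq:inner}
\langle\lambda,A\rangle\ge\tfrac14K^2N^2\ln N.
\end{equation}

\paragraph{The width.}
Fix a set $J$ of levels, and give block $b$ the \emph{mass} $\sigma_b=\kappa|J\cap b|/N^2$. In each row of $\lambda$, the positive entries precede the negative ones. So an item $i$ of rank $r$ with home in $b$ has
\[
x_i(\one_J)=(z_i-\tau_{b,r})^+,\qquad z_i=\sum_{\ell\in J\cap b}\frac1{\ell_i-\ell+\frac12},
\]
where $\tau_{b,r}$ is the mass of the later blocks, weighted by $w$. For $\tau>0$ we have $(z-\tau)^+\le|z|^q/\tau^{q-1}$. Apply Riesz's theorem with $q=\frac32$ and $q=3$, and also the direct bound $\sum_i|z_i|=O(|J\cap b|\ln N)$ over the $N$ items of this block and rank. We obtain
\begin{equation}\label{eq:width}
\sum_ix_i(\one_J)\le O\Bigl(\frac{N^2}\kappa\Bigr)\sum_{b,r}\sigma_b\,\psi(\tau_{b,r}),\qquad\psi(\tau)=\min\{\ln N,\ \tau^{-1/2},\ \tau^{-2}\}.
\end{equation}
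We show that the last sum is $O(\log K)$.

Consider any run of consecutive blocks, and let $s_b$ be the mass after $b$ in the run. If $\varphi$ is nonincreasing with values in $[0,\ln N]$, then
\begin{equation}\label{eq:integral}
\sum_b\sigma_b\varphi(s_b)\le\int_0^\infty\varphi+\varphi(0)\max_b\sigma_b\le\int_0^\infty\varphi+B^{-K}.
\end{equation}
Indeed, each term exceeds the integral over $[s_b,s_b+\sigma_b]$ by at most $\sigma_b(\varphi(s_b)-\varphi(s_b+\sigma_b))$, these differences of $\varphi$ telescope, and $\sigma_b\le\kappa/N$. Note that $\int_0^\infty\psi\le3$.

From now on let $s_b$ be the mass after $b$ in its region, so that $\tau_{b,r}\ge s_b$. Let $\eta=K^{-4}$. We first discard two kinds of pairs $(b,r)$.
\begin{itemize}
\item If the remote mass of the pair is at least $\eta$, then $\tau_{b,r}\ge\max\{K^2,s_b\}$. Apply \eqref{eq:integral} with $\varphi(s)=\psi(\max\{K^2,s\})$.
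\item If $s_b<\eta$, apply \eqref{eq:integral} with $\varphi(s)=\psi(s)\one[s<\eta]$.
\end{itemize}
Both integrals are at most $2K^{-2}$. Summed over all regions and ranks, these pairs contribute $O(1)$.

A region containing a remaining pair has mass at least $\eta$, while every later region not adjacent to it has mass below $\eta$. Such regions therefore form a clique. It suffices to show that each contributes $O(1)$.

In such a region, let $u^*$ be the last unit such that units $u^*,\dots,U_k$ have total mass at least $\eta$. A remaining pair $(b,r)$ with $b$ in unit $u$ has $0\le u^*-u\le B^r$. For each $r$, at most $2B^{r-1}$ units have $0\le u^*-u\le B^{r-1}$. Applying \eqref{eq:integral} inside one such unit, with $\varphi(s)=\psi(B^rs)$, bounds its contribution at rank $r$ by $4B^{-r}$. Over all ranks this totals at most $8K/B$. For the other pairs, $B^{r-1}<u^*-u\le B^r$, so $b$ determines $r$. They contribute at most $\sum_b\sigma_b\psi(s_b)\le4$.

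By \eqref{eq:width}, $\wid(\lambda)=O(N^2\log K/\ln N)$. Together with \eqref{eq:inner} and Lemma~\ref{lem:upgrade}, this gives $\OPT=\Omega(K^2\ln^2N/\log K)=\Omega(K^4\log K)$. \qed

\subsection{Proof of Lemma~\ref{lem:pricings}}

\paragraph{The correlation.}
Lemma~\ref{lem:profile} applies to these marginals. We have $g_i(t)\le(1+t)/A_i(t)$, and $g_i(2^j-1)\ge2^{j-2}/A_i(2^{j-2})$ for $j\ge1$. Hence
\begin{equation}\label{eq:sandwich}
A_i(2^j)\le a_i(j)\le4A_i(2^{j-2}).
\end{equation}
For $j\ge3$ let $W_j=4\max_ia_i(j-2)\le4$. Then $a_i(j)+d_i(j)\le4a_i(j-2)\le W_j$. Choose window $j\ge3$ with probability $W_j2^{-j}$, and draw $\tau$ in it with density $2^j/\tau^2$. Independently for each item, set $u_i=\tau$ with probability $a_i(j)/W_j$, and draw $u_i$ from its rough part on window $j-1$ with probability $d_i(j)/W_j$. Otherwise, or if no window is chosen, draw $u_i$ from its low part, defined as in Lemma~\ref{lem:adversary} with $T=4$. This $F$ is compatible. Sales of items drawn from their low parts contribute at most $3$.

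\paragraph{Reducing to one window per item.}
Fix $p$ and number the finitely priced items in order of price. We may assume that ties between equally priced items go to the earlier one, since this does not change the payment. Let $q_i(j)$ be $W_j$ times the probability, given window $j$, that item $i$ is bought and was not drawn from its low part. This event requires $p_i\le2^j$, and it requires that no earlier item have shifted value $\tau$. So
\begin{equation}\label{eq:gain}
\sum_iq_i(j)\le W_j,\qquad q_i(j)\le4a_i(j-2)\exp\Bigl(-\sum_{i'<i}a_{i'}(j)/W_j\Bigr).
\end{equation}
The revenue is at most $3+\sum_{i,j}p_i2^{-j}q_i(j)$. Group its terms by writing $j=\max\{3,\lceil\log_2p_i\rceil\}+s$ with $s\ge0$, so that $p_i2^{-j}\le2^{-s}$. It then suffices to prove $\sum_iq_i(j_i)=O(\log K)$ for every nondecreasing sequence of windows $j_i\ge3$.

Call $q_i(j_i)$ the \emph{gain} of $i$, and $[2^{j_i-4},2^{j_i}]$ its \emph{span}. Let $\load_i=\sum_{i'<i}A_{i'}(2^{j_i})$. If the span starts in region $k$, then \eqref{eq:sandwich} and \eqref{eq:gain} give $W_{j_i}\le16h_k$ and
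\begin{equation}\label{eq:gain2}
q_i(j_i)\le16A_i(2^{j_i-4})\,e^{-\load_i/(16h_k)}\le16h_k.
\end{equation}
Two facts follow for items whose spans start in region $k$.
\begin{enumerate}
\item[(a)] Those whose spans cross a given boundary between units gain $O(h_k)$ in total. They use at most four windows, so the first part of \eqref{eq:gain} applies.
\item[(b)] Fix a unit, or the whole region. Those whose spans lie in it and whose rows are constant on it gain $O(h_k)$ in total. Indeed, if the constants are $\alpha_1,\alpha_2,\ldots\le h_k$ in order, the total is at most $16\sum_s\alpha_s\exp(-\sum_{s'<s}\alpha_{s'}/(16h_k))=O(h_k)$.
\end{enumerate}
So items whose spans are not contained in their home regions gain $O(\sum_kh_k)=O(1)$ in total. Let $V_k$ be the total gain of the items with home and span in region $k$.

\paragraph{Each region yields a constant.}
By (a) and (b), the items counted in $V_k$ whose spans are not contained in their home units gain $O(U_kh_k)=O(1)$. Among the others, let $S_x$ be the set of those with $\load_i\le xh_k$, for an integer $x\ge1$.

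Let an item of $S_x$ with rank $r$ and home unit $u$ place weight $h_kB^{-r}$ on each integer $u,\dots,u+B^r$. It places at least $h_k$ in total, all within $[2U_k]$. Fix an integer, and consider the last item $i\in S_x$ that places weight on it. Home units are nondecreasing along $S_x$, so every other item placing weight on this integer also places weight on the home unit of $i$. That item then contributes at least its weight to $\load_i$. Hence each integer carries weight at most $(x+1)h_k$, and $|S_x|\le2(x+1)U_k$. By \eqref{eq:gain2},
\[
V_k\le O(1)+\sum_{x\ge1}2(x+1)U_k\cdot16h_ke^{-(x-1)/16}=O(1).
\]

\paragraph{Few regions matter.}
Suppose $V_k\ge1/K$, and let $c>k$ be adjacent to $k$. By \eqref{eq:gain2}, at least $1/(16Kh_k)$ items are counted in $V_k$. Each precedes every item counted in $V_c$ and adds $Bh_kh_c$ to its load. Therefore
\[
V_c\le16n\,e^{-K^6/256}<1/K.
\]
So the regions with $V_k\ge1/K$ form an independent set, and $\sum_kV_k=O(\log K)$. \qed

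\appendix

\section{Proof of Observation~\ref{obs:simple}}\label{app:simple}

Offering a single item shows that $R^*\ge\max_i\Mye(F_i)$. Let $T=\sum_i\Mye(F_i)$, so that $\sum_iG_i(T)\le1$. Choose a compatible $F$ under which the events $\{v_i\ge T\}$ are disjoint, and the values are independent given which of them, if any, occurs. If none occurs, the payment is at most $T$.

If $v_i\ge T$, fix the other values, which are below $T$, and let $y(t)=x_i(t,v_{-i})$. Incentive compatibility makes $y$ nondecreasing and gives $U(t,v_{-i})\ge\int_0^ty$. Hence
\[
\pi(t,v_{-i})\le T+\Bigl(t\,y(t)-\int_0^ty\Bigr).
\]
The bracket is the nonnegative payment rule of a single-item mechanism, so its expectation under $F_i$ is at most $\Mye(F_i)$. Summing over $i$ gives $\Rev(F)\le2T$. \qed

\section{Proofs Omitted from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:packets}]
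Consider a partition of $[m]$ into intervals, called blocks, and a number $\varepsilon\in(0,1)$. Select each block independently with probability $\varepsilon$, and let $J$ be the union of the selected blocks, intersected with $[1,e]$. Form the scheme that gives each outcome its probability times $2c/\varepsilon$ as weight.

Take a block $Q\subseteq[1,e]$ and a coefficient $c_Q\ge0$. On each outcome that selects $Q$, use the ride of the first kind starting at $\min Q$, with coefficient $c_Q/\varepsilon$ times the probability of the outcome. These rides sum to
\[
c_Q\bigl(\one_Q+\varepsilon\one_{(\max Q,\,e]},\ 0\bigr).
\]
The weights allow any such combination with $\sum_Qc_Q\le2c$. For the partition into single windows and $\varepsilon=\gamma$, rides of the second kind give the rough packets in the same way.

For interval packets, take $\varepsilon=\gamma/(2D+2)$ and use the $D+1$ dyadic partitions, which group $1,2,4,\dots,2^D$ consecutive cells. An interval $[s,t]$ of cells splits into consecutive dyadic blocks $Q_1,\dots,Q_q$, with at most two from each partition. Give $Q_l$ the coefficient $(1-\varepsilon)^{l-1}$. The sum on $Q_l$ is
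\[
(1-\varepsilon)^{l-1}+\varepsilon\sum_{l'<l}(1-\varepsilon)^{l'-1}=1,
\]
and on $(t,e]$ it is $\gamma'=1-(1-\varepsilon)^q\le q\varepsilon\le\gamma$. Packets with total coefficient $c$ use at most $2c$ from each partition. The total cost is $2c/\gamma+(D+1)2c/\varepsilon=O(cD^2/\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budgets}]
Treat the classes in decreasing order of $k$. Let $f=a-\sum_{k'>k}b_{k'}$, and set $b_k=\theta_k\min\{f,h_k\}$ for a suitable $\theta_k\in[0,\frac14]$. The map $z\mapsto z-\theta_k\min\{z,h_k\}$ is nondecreasing and nonnegative on $\mathbb R_+$. So by induction $f$ and $b_k$ are nonnegative and nonincreasing, and $\sum_kb_k\le a$. With $Y=Y_k\cap[t_k,m]$, a suitable $\theta_k$ exists provided that
\[
\sum_{y\in Y}\min\{f(y),h_k\}\ge\tfrac4{10}h_k.
\]

For $y\in Y$, split the classes $k'>k$ into two groups. If $t_{k'}>y$, then $h_{k'}\le\min\{a(y),h_k\}$. Since $b_{k'}\le h_{k'}/4$, these classes together remove at most $\frac12\min\{a(y),h_k\}$ at $y$. For the terms with $t_{k'}\le y$, use $Y_k\subseteq Y_{k'}$. Summed over $y\in Y$, they remove at most $\sum_{k'>k}h_{k'}/10\le h_k/10$. Therefore, by \eqref{eq:maximal},
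\[
\sum_{y\in Y}\min\{f(y),h_k\}\ge\frac12\sum_{y\in Y}\min\{a(y),h_k\}-\frac{h_k}{10}\ge\frac4{10}h_k.\qedhere
\]
\end{proof}

\end{document}
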